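# The Privacy Cost of Constant Memory in DP-SGD: Sharp Bounds over All Minibatch Samplers, with or without Replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private stochastic gradient descent (DP-SGD) runs in constant memory when its minibatches have a fixed size, but under add/remove adjacency it then needs twice the noise of Poisson subsampling. We determine how far this trade-off can be improved. We optimize over all data-oblivious samplers that use at most $B$ slots and leave at most $w$ of them idle on average. For a fixed noise multiplier $\sigma$ and $1\ll w\ll B^{1/3}$, the best Rényi differential privacy (RDP) at each order equals that of Poisson subsampling with $1/\sigma^2$ replaced by $1/\sigma^2+(\kappa+o(1))/w^2$. The constant $\kappa=7.574\ldots$ comes from the first zero of the Airy function. For large noise we find the entire frontier: the optimal RDP is $\Psi(w/\sigma)$ times that of Poisson subsampling, where $\Psi$ falls from $4$ to $1$ and is determined by a scalar estimation problem. Both lower bounds are attained by masking part of a fixed-size minibatch. Truncated Poisson subsampling, in contrast, gains nothing over fixed-size minibatches until $w$ has order $\sqrt B$.

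## 1 Introduction

DP-SGD (Abadi et al., 2016) is the standard method for training models privately. Each step selects a random minibatch, sums its clipped gradients and adds Gaussian noise. The resulting privacy loss is commonly tracked with RDP (Mironov, 2017), and it depends strongly on how the minibatch is selected.

Poisson subsampling produces minibatches of unpredictable size, whereas hardware offers a fixed number of slots. Birrell et al. (2024) therefore develop RDP accountants for fixed-size subsampling without replacement (FSwoR) and with replacement (FSwR). Under add/remove adjacency, both cost four times the RDP of Poisson subsampling at leading order, because an added record displaces another one. That analysis is tight for the two samplers it treats. It leaves open how much of the loss is forced by the memory limit itself.

We answer this question with lower bounds that hold for every sampler, together with matching constructions.

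1. At fixed noise, the optimal excess privacy loss has order $1/w^2$, where $w$ is the mean number of idle slots. We find the exact constant (Theorem 3.3).
2. Knowledge of the dataset size reduces this constant by an explicit factor and leaves the rate unchanged (Theorem 3.3).
3. Meeting the Poisson accountant exactly requires $\Theta(B^{1/3})$ idle slots (Corollary 3.4).
4. In the large-noise regime of Birrell et al., we determine the whole curve between the factors $4$ and $1$, for RDP and for $(\epsilon,\delta)$-DP (Theorem 3.5).

## 2 Background and Related Work

Mironov et al. (2019) give the exact RDP of the Poisson-subsampled Gaussian mechanism. Under add/remove adjacency, FSwoR has the same guarantee with the noise halved, and this is tight (Zhu et al., 2022; Lebeda et al., 2024; Birrell et al., 2024, Theorem 3.1). Schuchardt et al. (2024) treat sampling with replacement. Bok (2026) sharpens the replace-one bounds of Birrell et al.

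The usual compromise between memory and privacy is to truncate and pad a Poisson minibatch (Chua et al., 2024). Ganesh (2025) and Dong and Ganesh (2026) analyze it by revealing the number of other sampled records. Feldman et al. (2026) study padded and truncated batches with observable counts, for general mechanisms and also for random allocation. These are the closest works. Our upper bounds borrow the count-revealing argument, as well as the idea of hiding a count with random padding (Case et al., 2021). Our contribution is the optimization over all samplers under a memory limit, for which we know of no earlier sharp bound. Dong and Özgür (2026) optimize a different feature, the participation pattern of a record across steps.

We also use several statistical ideas. Squared Airy densities minimize Fisher information under a two-sided first-moment constraint (Ernst, 2017; Alghamdi et al., 2023), and our constant comes from the one-sided analogue. Our test functions follow the variational description of Fisher information (Huber, 1964). The large-noise result uses Brown's identity (Brown, 1971) and a Bayes minimax risk of the kind studied by Donoho and Johnstone (1994).

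**Definition 2.1 (RDP).** For $\alpha>1$, let $D_\alpha(P\|Q)=\frac1{\alpha-1}\log E_Q[(dP/dQ)^\alpha]$. A mechanism has $(\alpha,\epsilon)$-RDP if this divergence between its output laws is at most $\epsilon$ for every ordered pair of adjacent datasets.

Datasets are lists, and two are adjacent if deleting one record from one gives the other. We use the data processing inequality and the joint lower semicontinuity of $D_\alpha$ under weak convergence (van Erven and Harremoës, 2014).

## 3 Rényi-DP Bounds for SGD with Bounded Minibatches

### 3.1 Bounded Samplers: Definition and Initial Bounds

Normalize the clipping threshold to $1$. Given clipped gradients $g_1,\dots,g_n\in\mathbb R^d$, one step releases a fixed nonzero multiple of
$$\sum_{i=1}^n M_ig_i+\sigma Z,\qquad Z\sim\mathcal N(0,I),$$
where $M_i$ is the number of times record $i$ is selected. All steps are released.

**Definition 3.1 ($(B,w)$-sampler).** Let $q\in(0,1)$ and $N=\lceil B/q\rceil$. A $(B,w)$-sampler specifies, for each $n\ge N-1$, a law of nonnegative integers $(M_1,\dots,M_n)$ such that
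$$K_n:=B-\sum_iM_i\ge0,\qquad E K_n\le w,\qquad E\sum_iM_i^2\le 2B .$$
A fresh independent draw is used at each step.

Thus $K_n$ counts idle slots. The law may depend arbitrarily on $n$ and need not be symmetric. The last condition holds for all sampling without replacement and for uniform sampling with replacement. Only Theorem 3.5 uses it.

Let $\epsilon^*$ be the infimum, over $(B,w)$-samplers, of the one-step RDP at order $\alpha$. The worst case is taken over all dimensions, gradients and adjacent datasets of sizes $n-1$ and $n\ge N$. Let $\epsilon^\dagger\le\epsilon^*$ be the same quantity when only $n=N$ must be protected, so that the size is known in advance to within one record. Linear losses repeat the same step independently, so the optimal $T$-step values are $T\epsilon^*$ and $T\epsilon^\dagger$.

For a standard normal scalar $\zeta$, put
$$L_s=e^{\sqrt s\,\zeta-s/2},\qquad H(s)=E(1-q+qL_s)^\alpha,\qquad \epsilon_P(s)=\frac{\log H(s)}{\alpha-1}.$$
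At sampling rate $q$, Poisson subsampling has RDP $\epsilon_P(1/\sigma^2)$ and FSwoR has RDP $\epsilon_P(4/\sigma^2)$. We abbreviate $L=L_{1/\sigma^2}$, $\Lambda_0=1-q+qL$ and $H=E\Lambda_0^\alpha$.

The *masked sampler* with law $\pi$ draws a uniformly random ordered list of $B$ distinct records and discards the first $K$, where $K\sim\pi$ is independent of the list. It has the following non-asymptotic accountant.

**Proposition 3.2 (Masked Sampler Upper Bound).** Suppose sizes $n$ and $n-1$ use positive laws $\pi$ and $\pi'$ on $\{0,\dots,B\}$. With $\pi(-1)=0$ and $k\sim\pi'$ independent of $L$, define
$$\Lambda=\frac{\pi(k)\left(1-\frac{B-k}{n}\right)+\pi(k-1)\frac{B-k+1}{n}L}{\pi'(k)}. \tag{1}$$
The RDP between these sizes is at most $\frac1{\alpha-1}\log\max\{E\Lambda^\alpha,E\Lambda^{1-\alpha}\}$. If $\pi'=\pi$, this bound is nonincreasing in $n$.

### 3.2 Matching Upper and Lower Bounds at Fixed Noise

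Let $-a=-2.3381\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$. Define
$$\kappa=\frac{16a^3}{27}=7.574\ldots,\qquad V(\theta)=E\big[\Lambda_0^{\alpha-2}(qL-\theta\Lambda_0)^2\big],\qquad \chi=\frac{\min_\theta V(\theta)}{V(0)}.$$
The minimizer is $\theta_*=E[qL\Lambda_0^{\alpha-1}]/H\in(0,1)$. Since $qL/\Lambda_0$ is not constant, $0<\chi<1$. As $q\to0$, we have $\chi\to1-e^{-1/\sigma^2}$.

**Theorem 3.3 (Optimal RDP at Fixed Noise).** Fix $\alpha>1$, $q\in(0,1)$ and $\sigma>0$. If $w\to\infty$ and $w^3/B\to0$, then
$$\epsilon^*=\epsilon_P\!\left(\frac1{\sigma^2}+\frac{\kappa+o(1)}{w^2}\right),\qquad \epsilon^\dagger=\epsilon_P\!\left(\frac1{\sigma^2}+\frac{\chi\kappa+o(1)}{w^2}\right).$$
Masked samplers attain both values.

Suppose instead that a seed, with any law depending on $n$, is drawn once, and that the minibatches are i.i.d. given the seed. If their marginal law is a $(B,w)$-sampler, the $T$-step RDP is still at least $T$ times the second expression, uniformly in $T$.

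The constant $\kappa$ does not depend on $\alpha$, $q$ or $\sigma$. Neither does the optimal mask for $\epsilon^*$. Up to a small rescaling and a change in its far tail, it is
$$\pi(k)\propto \mathrm{Ai}\!\left(\frac{2a(k+1)}{3w}-a\right)^2 .$$

The lower bound gives all common records the same gradient, orthogonal to that of the added record. One output coordinate then measures the idle slots. The memory limit makes this measurement informative about whether the added record was selected.

Masking also lowers the sampling rate by the relative amount $w/B$. This offsets the excess loss at the following scale.

**Corollary 3.4 (Meeting the Poisson Accountant).** Fix $\alpha,q,\sigma$ and let $B\to\infty$. The infimum of the $w$ for which some $(B,w)$-sampler has RDP at most $\epsilon_P(1/\sigma^2)$ is $\Theta(B^{1/3})$, whether or not the dataset size is known in advance.

These three results are proved in Appendix B.

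### 3.3 The Full Trade-off at Large Noise

For integrable $X$ independent of $\zeta$, let $\operatorname{mmse}(X)=E(X-E[X\mid X+\zeta])^2$. Define
$$R(\tau)=\sup\{\operatorname{mmse}(X):X\ge0,\ EX\le\tau\},$$
$$\Psi(\tau)=\max_{0\le r\le2}\{2r-r^2R(\tau)\}=\begin{cases}4(1-R(\tau)),&R(\tau)\le1/2,\\ 1/R(\tau),&R(\tau)\ge1/2.\end{cases}$$
Let $\delta_T^*(\epsilon_0)$ be the infimum of the $\delta$ for which some $(B,w)$-sampler makes $T$ adaptive steps $(\epsilon_0,\delta)$-DP for all $n\ge N$.

**Theorem 3.5 (Optimal Privacy at Large Noise).** Let $\sigma\to\infty$, $B/\sigma\to\infty$ and $w/\sigma\to\tau\in[0,\infty)$. The rate $q$ may vary but stays bounded away from $1$.

(a) For every fixed $\alpha>1$,
$$\epsilon^*=(\Psi(\tau)+o(1))\,\frac{\alpha q^2}{2\sigma^2}.$$

(b) Suppose $Tq^2/\sigma^2\to\gamma^2\in(0,\infty)$, and put $\mu=\gamma\sqrt{\Psi(\tau)}$. For every $\epsilon_0\ge0$, with $\Phi$ the normal distribution function,
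$$\delta_T^*(\epsilon_0)\to\Phi\!\left(\frac\mu2-\frac{\epsilon_0}\mu\right)-e^{\epsilon_0}\Phi\!\left(-\frac\mu2-\frac{\epsilon_0}\mu\right).$$

(c) The function $\Psi$ is nonincreasing and $\Psi(0)=4$. For $\tau>0$, we have $1<\Psi(\tau)<4$ and $\Psi(\tau)\le1+\kappa/\tau^2$. As $\tau\to\infty$, $\Psi(\tau)-1\sim\kappa/\tau^2$.

The proof is in Appendix C. The limit in (b) is the curve of $\mu$-Gaussian DP (Dong et al., 2022), so the optimal noise is $\sqrt{\Psi(\tau)}$ times that of Poisson subsampling. The factor $4$ of Birrell et al. therefore holds for every sampler with $o(\sigma)$ idle slots, and it disappears once $w/\sigma$ is large.

## 4 Comparison Between Masked and Truncated Poisson Subsampling

### 4.1 Memory Usage Comparison

Truncated Poisson subsampling selects each record with probability $p_n$ and keeps a uniform subset of size $B$ if too many are selected. The next result, proved in Appendix D, concerns its true privacy loss, so it applies to every accountant.

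**Proposition 4.1 (Truncated Poisson Lower Bound).** Fix $\alpha,q,\sigma$ and let $B\to\infty$. If truncated Poisson subsampling leaves $o(\sqrt B)$ slots idle on average at sizes $N-1$ and $N$, its RDP is at least $\epsilon_P(4/\sigma^2)-o(1)$.

Throughout the range $1\ll w\ll\sqrt B$, truncation thus pays the full fixed-size penalty. By Theorem 3.3 and monotonicity in $w$, a masked sampler achieves $\epsilon_P(1/\sigma^2)+o(1)$ in the same range.

### 4.2 Knowledge of the Dataset Size

The lower bound in Theorem 3.5 uses only a window of $\ell\gg\sigma/q$ consecutive dataset sizes, which can be a vanishing fraction of $N$. Some uncertainty about the size is necessary. If only $n=N$ matters, the smaller dataset can be padded with one zero-gradient record. The mean releases then differ by at most $q$, which recovers the Poisson leading order at large noise.

At fixed noise, this knowledge saves only the factor $\chi$. The shared-seed statement in Theorem 3.3 shows that privately estimating the size before training cannot save more.

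## 5 Conclusion

We determined the privacy cost of a hard limit on minibatch size in two regimes, with exact constants. The cost is governed by the number of idle slots, and masking a fixed-size minibatch attains the optimum in both regimes. The optimality statements are asymptotic, and their error terms are not uniform in $\alpha$. Guarantees at specific parameters should be computed from Proposition 3.2. Our lower bounds do not cover reweighted gradient sums or general dependence between steps, such as shuffling.

## Appendix A: The One-Sided Airy Problem

Put $b=2a/3$ and let $\psi(x)\propto\mathrm{Ai}(bx-a)$ on $[0,\infty)$, normalized so that $\int\psi^2=1$. This function is positive on $(0,\infty)$, has a simple zero at $0$, and satisfies
$$\psi''=(b^3x-ab^2)\psi .$$
Standard Airy asymptotics give $-\psi'/\psi\asymp\sqrt x$ at infinity.

Write $\bar x=\int x\psi^2$. Multiplying the equation by $\psi$, or by $2x\psi'$, and integrating by parts gives
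$$\int\psi'^2=ab^2-b^3\bar x=2b^3\bar x-ab^2 .$$
Hence $\bar x=1$. The Fisher information $I(p)=\int p'^2/p$ of the density $\psi^2$ is $4(ab^2-b^3)=\kappa$.

**Lemma A.1.** Let $\eta>0$.

(a) There is $U\in C_c^\infty(\mathbb R)$ such that $E[2U'(X)-U(X)^2]\ge\kappa-\eta$ whenever $X\ge0$ and $EX\le1$.

(b) There is a positive $C^1$ density $p$ on $(0,\infty)$ with $\int xp<1$ and $I(p)\le\kappa+\eta$ such that, for some $C,c>0$,
$$|p'(x)/p(x)|\le C(1+1/x),\qquad p(x)\le Cx^2e^{-cx}.$$

*Proof.* (a) For small $t>0$, set $U_0(x)=-2\psi'(x+t)/\psi(x+t)$. Then
$$2U_0'-U_0^2=\kappa+4b^3(1-t-x)=:l(x).$$
Choose a smooth $\omega:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $U(x)=\omega(x/A)U_0(x)$ for $x\ge0$, and extend it smoothly to the left with compact support.

For large $A$, we have $l<0$ on $[A,\infty)$ and $U_0=O(\sqrt A)$ on $[A,2A]$. Since $\omega^2\le\omega$, for all $x\ge0$,
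$$2U'-U^2\ge\omega(x/A)\,l(x)-O(A^{-1/2})\ge l(x)-O(A^{-1/2}).$$
Finally, $E\,l(X)\ge\kappa-4b^3t$. Take $t$ small and then $A$ large.

(b) Beyond a large point $A$, replace $\psi$ by the decaying exponential with the same value and derivative at $A$. The mass, mean and Fisher information of its square tend to $1$, $1$ and $\kappa$ as $A\to\infty$. Normalize it and rescale slightly so that the mean is below $1$. The pointwise bounds follow from the simple zero and the exponential tail. ∎

## Appendix B: Proof of Theorem 3.3: Optimal RDP at Fixed Noise

In all proofs, $P$ refers to the larger dataset and $Q$ to the smaller one. The added record is called the *target*. In this appendix, constants may depend on $\alpha,q,\sigma,\eta$.

Gaussian integration by parts gives $\partial_sEf(L_s)=\frac12E[L_s^2f''(L_s)]$. Thus $H(\cdot)$ is increasing and $H'(1/\sigma^2)=\binom\alpha2V(0)$. It suffices to prove
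$$e^{(\alpha-1)\epsilon}=H+\binom\alpha2V(\theta)\frac{\kappa+o(1)}{w^2} \tag{2}$$
for $(\epsilon,\theta)=(\epsilon^*,0)$ and for $(\epsilon,\theta)=(\epsilon^\dagger,\theta_*)$. We treat the two cases together.

### B.1 Lower Bound

Consider any sampler, with RDP $\epsilon$ over the relevant sizes. For $\epsilon^*$, choose an integer $\ell$ with $w\ll\ell\ll B/w^2$. For $\epsilon^\dagger$, put $\ell=1$. Let $N\le n<N+\ell$.

Give the target gradient $(1,0)$ and every other record gradient $(0,-1)$. After translation by $(0,B)$, the release $(x,y)$ is
$$(M+\sigma Z_1,\ Y_n+M)\ \text{ under }P,\qquad(\sigma Z_1,\ Y_{n-1})\ \text{ under }Q,$$
where $M$ is the target's multiplicity and $Y_n=K_n+\sigma Z_2$.

**The test function.** Realize $L$ as $L(x)=e^{(x-1/2)/\sigma^2}$ at $x=\sigma Z_1$. For small $z$, define
$$G_z(x)=\lambda(z)\big(1-q+q(1+z)L(x)\big).$$
For $\epsilon^*$ take $\lambda\equiv1$, and for $\epsilon^\dagger$ take $\lambda(z)^\alpha=H/E(\Lambda_0+qzL)^\alpha$. In both cases,
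$$G_0=\Lambda_0,\qquad \partial_zG_z|_{z=0}=qL-\theta\Lambda_0 .$$
With $U$ from Lemma A.1(a), put
$$u(y)=\frac{U(y/w)}w,\qquad A_m(z)=\alpha E\,G_z(m+\sigma Z_1)^{\alpha-1},\qquad\Omega(z)=(\alpha-1)E\,G_z(\sigma Z_1)^\alpha .$$
Convexity gives $\Lambda^\alpha\ge\alpha\Lambda G^{\alpha-1}-(\alpha-1)G^\alpha$. Applying this to $\Lambda=dP/dQ$ and $G=G_{u(y)}(x)$ yields
$$e^{(\alpha-1)\epsilon}\ge E A_M(u(Y_n+M))-E\,\Omega(u(Y_{n-1})). \tag{3}$$
This holds for every position of the target. We average it over a uniform position, after which $E[M\mid K_n]=(B-K_n)/n$.

**Removing repetitions.** The function $G_0(x)^{\alpha-1}$ is strictly log-convex and grows exponentially. Hence $m\mapsto A_m(0)$ is strictly convex and grows exponentially. For some $c>0$ and all integers $m\ge2$, it follows that
$$A_m(0)-mA_1(0)+(m-1)A_0(0)\ge c\,[A_m(0)+mA_1(0)+(m-1)A_0(0)].$$
Also, $A_m(z)/A_m(0)=1+O(|z|)$ uniformly in $m$, and $u=O(1/w)$. For large $w$ we therefore have, for every $y$ and every integer $m\ge0$,
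$$A_m(u(y+m))\ge(1-m)A_0(u(y))+mA_1(u(y+1)),$$
with equality at $m=0,1$.

The right side is affine in $m$ with bounded coefficients. When it is substituted in (3), $M$ can be replaced by $q$ at a cost $O((\ell+w)/B)=o(w^{-2})$. Write $\Theta=(1-q)A_0+qA_1-\Omega$ and $c_n=E\,\Omega(u(Y_n))$. The right side of (3) is then at least
$$E\Theta(u(Y_n))+qE\big[A_1(u(Y_n+1))-A_1(u(Y_n))\big]+c_n-c_{n-1}-o(w^{-2}). \tag{4}$$

**Taylor expansion.** A Gaussian change of measure gives $A_1(z)=\alpha E[LG_z^{\alpha-1}]$. Therefore
$$\Theta(z)=E\big[\alpha\Lambda_0G_z^{\alpha-1}-(\alpha-1)G_z^\alpha\big]=H-\binom\alpha2V(\theta)z^2+O(|z|^3),$$
$$qA_1'(0)=\alpha(\alpha-1)E\big[qL\Lambda_0^{\alpha-2}(qL-\theta\Lambda_0)\big]=2\binom\alpha2V(\theta).$$
The last equality uses $\theta E[\Lambda_0^{\alpha-1}(qL-\theta\Lambda_0)]=0$, which holds for both values of $\theta$.

We have $u(y+1)-u(y)=w^{-2}U'(y/w)+O(w^{-3})$. Moreover, $2U'-U^2$ is Lipschitz and $E|Y_n-K_n|\le\sigma$. The first two terms of (4) thus sum to
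$$H+\binom\alpha2\frac{V(\theta)}{w^2}E\big[(2U'-U^2)(K_n/w)\big]+O(w^{-3}).$$
By Lemma A.1(a), the expectation is at least $\kappa-\eta$.

**Dependence on the dataset size.** For $\epsilon^\dagger$, the function $\Omega$ is constant, so $c_n=c_{n-1}$. For $\epsilon^*$, average (4) over the $\ell$ sizes. Since $c_n=\Omega(0)+O(1/w)$, the differences telescope to $O(1/(w\ell))=o(w^{-2})$. All errors are uniform over samplers. Letting $\eta\to0$ proves the lower bound in (2).

**Shared seeds.** Use the test function for $\epsilon^\dagger$, and let $\mathbf G=\prod_{t=1}^TG_{u(y_t)}(x_t)$. Under $Q$, the $x_t$ are independent Gaussians, independent of all the $y_t$. Hence $E_Q\mathbf G^\alpha=H^T$.

Let $\nu$ be the one-step expectation of $G_{u(y)}(x)^{\alpha-1}$ under $P$, averaged over seed and position. By Jensen's inequality, $E_P\mathbf G^{\alpha-1}\ge\nu^T$ for some position. For the transcript laws, Hölder's inequality gives
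$$e^{(\alpha-1)D_\alpha(P\|Q)}\ge\left(\frac{\nu^\alpha}{H^{\alpha-1}}\right)^T .$$
Finally, $\nu^\alpha/H^{\alpha-1}\ge\alpha\nu-(\alpha-1)H$. This is the averaged right side of (3), which we have just bounded. ∎

### B.2 Proof of Proposition 3.2

Let $B-k$ be the number of retained records other than the target. Under $P$, the value $k$ occurs without the target with probability $\pi(k)(1-\frac{B-k}n)$. It occurs with the target with probability $\pi(k-1)\frac{B-k+1}n$. Under $Q$, it has probability $\pi'(k)$. Thus (1) is the likelihood ratio of the pair $(k,x)$, where $x=M+\sigma\zeta$.

In each case, the retained common records form a uniform set of size $B-k$. Given $(k,x)$, we can simulate the release as follows. Draw such a set, sum its gradients, and add $xg+\mathcal N(0,\sigma^2(I-gg^\top))$, where $g$ is the target's gradient. Data processing proves the bound.

If $\pi'=\pi$, then $\Lambda-1$ is a fixed mean-zero variable divided by $n$. Convexity gives the monotonicity. ∎

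### B.3 Upper Bound

We need a strict form of an inequality of Mironov et al. (2019).

**Lemma B.1.** $E\Lambda_0^{1-\alpha}<E\Lambda_0^\alpha$.

*Proof.* Gaussian symmetry gives $\beta(t):=E(L-t)_+=E(1-tL)_+$, which is positive and decreasing. For $t>1$, put $r=1-t(1-q)<q$. Then
$$\beta_+(t):=E(\Lambda_0-t)_+=q\beta\!\left(1+\tfrac{t-1}q\right),\qquad\beta_-(t):=E(1-t\Lambda_0)_+=r\beta\!\left(1+\tfrac{t-1}r\right),$$
where the second expression is read as $0$ if $r\le0$. Hence $\beta_+>\beta_-$. Taylor's formula with integral remainder gives
$$E\Lambda_0^\alpha-E\Lambda_0^{1-\alpha}=\alpha(\alpha-1)\int_1^\infty(t^{\alpha-2}-t^{-\alpha-1})(\beta_+-\beta_-)\,dt>0.\qquad∎$$

Assume now only that $w\to\infty$ and $w^2=o(B)$. With $p$ from Lemma A.1(b), let $K$ have law $\pi(k)\propto p((k+1)/w)$ on $\{0,\dots,B\}$. Let $\pi'$ be the law of $\min\{K+\xi,B\}$, where $\xi\sim\mathrm{Bernoulli}(\theta)$ is independent of $K$.

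Use $\pi'$ at size $N-1$ and $\pi$ at all larger sizes. For $\epsilon^*$ we have $\pi'=\pi$, so by Proposition 3.2 only $n=N$ needs checking in either case.

**Moments of the mask.** Riemann sums give $EK/w\to\int xp<1$ and $EK^2=O(w^2)$. Both masks therefore have mean at most $w$ for large $w$.

Put $z(k)=\pi(k-1)/\pi(k)-1$. We have $z(0)=-1$ and, for $k\ge1$,
$$\log(1+z(k))=-\int_{k/w}^{(k+1)/w}\frac{p'}p .$$
Thus $|z(k)|\le C'(1/w+1/(k+1))$, and $wz(k)\to-p'(x)/p(x)$ when $k/w\to x>0$. The function $p(x)(1+1/x)^2$ is bounded by a decaying exponential. Dominated convergence gives
$$w^2Ez(K)^2\to I(p),\qquad w^2E|z(K)|^3\to0 .$$
In addition, $Ez(K)=-\pi(B)=o(w^{-2})$.

**The divergence of $P$ from $Q$.** Define
$$\phi(z,r)=(1+\theta z)^{1-\alpha}E\big(1-r+r(1+z)L\big)^\alpha .$$
This is smooth for bounded $z\ge-1$ and $0\le r\le q$. Direct differentiation gives
$$\phi(0,q)=H,\qquad\phi_{zz}(0,q)=2\binom\alpha2V(\theta),\qquad\phi_r(0,q)=\alpha E[\Lambda_0^{\alpha-1}(L-1)]>0 .$$
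We have $\pi'(k)\ge\pi(k)(1+\theta z(k))$, with equality for $k<B$. Both $(B-k)/N$ and $(B-k+1)/N$ equal $q(1-k/B)+O(1/B)$. Therefore (1) gives
$$\begin{aligned}E\Lambda^\alpha&\le E\,\phi\big(z(K),q(1-K/B)\big)+O(1/B)\\&=H+\binom\alpha2V(\theta)\frac{I(p)+o(1)}{w^2}-q\phi_r(0,q)\frac{EK}B .\end{aligned} \tag{5}$$
The remaining Taylor terms are absorbed because $E|z(K)K|/B+EK^2/B^2=O(1/B)=o(w^{-2})$.

**The divergence of $Q$ from $P$.** The variable $\Lambda$ is bounded below by a positive constant and converges in law to $\Lambda_0$. Hence $E\Lambda^{1-\alpha}\to E\Lambda_0^{1-\alpha}<H$ by Lemma B.1.

Dropping the last term of (5) and letting $\eta\to0$ completes the proof of (2). ∎

### B.4 Proof of Corollary 3.4

Take $\theta=0$ and $w=AB^{1/3}$ in (5). For large $B$, its right side is at most $H+B^{-2/3}(c_1A^{-2}-c_2A)$, where $c_1,c_2>0$ do not depend on $A$. This is below $H$ when $A$ is large. The opposite direction is also below $H$.

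Conversely, suppose $w=o(B^{1/3})$ along a subsequence. Increasing $w$ only enlarges the class of samplers, so we may assume $w\to\infty$. Theorem 3.3 then gives $\epsilon^*\ge\epsilon^\dagger>\epsilon_P(1/\sigma^2)$ for large $B$. ∎

## Appendix C: Proof of Theorem 3.5: Optimal Privacy at Large Noise

For a vector $v$ and a random vector $\Gamma$ independent of $Z$, put
$$Y=\Gamma+Z,\qquad S=E[\langle v,Z\rangle\mid Y],\qquad J_v(\Gamma)=ES^2 .$$
This is the Fisher information of $Y$ in direction $v$. For bounded measurable $F$,
$$E[2F(Y)\langle v,Z\rangle-F(Y)^2]=J_v(\Gamma)-E(F(Y)-S)^2 . \tag{6}$$
Gaussian integration by parts and the density of $C_c^\infty$ in $L^2$ then give
$$J_v(\Gamma)=\sup_{F\in C_c^\infty}E[2\partial_vF(Y)-F(Y)^2]. \tag{7}$$

**Lemma C.1.** (a) If $X$ is an integrable scalar and $\|g\|,\|h\|\le1$, then
$$J_{g+h}(Xh)\le\max_{0\le r\le2}\{2r-r^2\operatorname{mmse}(X)\}.$$
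Equality holds for some unit vectors $g,h\in\mathbb R^2$.

(b) For each $\eta>0$ there is $C_\eta$, independent of the dimension, such that for $\|v\|\le2$,
$$J_v(\Gamma)\le J_v(\Gamma')+\eta+C_\eta E\min\{\|\Gamma-\Gamma'\|,1\}.$$

*Proof.* (a) Put $v=g+h$ and $\Gamma=Xh$. Then $Z-E[Z\mid Y]=-(X-E[X\mid Y])h$. For unit vectors $g,h$, this gives
$$J_v(Xh)=\|v\|^2-\langle v,h\rangle^2\operatorname{mmse}(X)=2r-r^2\operatorname{mmse}(X),\qquad r=1+\langle g,h\rangle .$$
Every $r\in[0,2]$ occurs in the plane.

Shorter vectors can be extended to unit vectors by adding coordinates. The added noise coordinates have mean zero and are independent of $Y$. Thus $S$ is the conditional expectation, given $Y$, of its extended version. Jensen's inequality finishes the proof.

(b) Let $F(Y)$ be $S$ clipped to $[-t,t]$. By Jensen's inequality, $E(F(Y)-S)^2\le E(2|\zeta|-t)_+^2\le\eta$ for a suitable $t=t(\eta)$. The function
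$$x\mapsto E[2F(x+Z)\langle v,Z\rangle-F(x+Z)^2]$$
is bounded in terms of $t$. So is its derivative in any unit direction $e$, which equals
$$E\big[2F(x+Z)(\langle v,Z\rangle\langle e,Z\rangle-\langle v,e\rangle)-F(x+Z)^2\langle e,Z\rangle\big].$$
Now apply (6) to both $\Gamma$ and $\Gamma'$ with this same $F$. ∎

### C.1 Lower Bounds

Take any sequence of samplers and any subsequence. It suffices to prove the bounds along a further subsequence. For part (a), set $T=\lceil\sigma^2/q^2\rceil$ and $\gamma=1$.

**Choosing the gradients.** Choose an integer $\ell$ with $\sigma/q\ll\ell\ll N$. Consider the law of $K_n/\sigma$ when $n$ is uniform on $\{N,\dots,N+\ell-1\}$. Its mean is at most $w/\sigma$. Along a subsequence it therefore converges weakly to the law of some $X\ge0$ with $EX\le\tau$.

Fix $\eta\in(0,1/4)$. By Lemma C.1(a) and (7), there are unit vectors $g,h$ and $F\in C_c^\infty(\mathbb R^2)$ such that, with $v=g+h$,
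$$E[(2\partial_vF-F^2)(Xh+Z)]\ge\Psi(\tau)-\eta . \tag{8}$$
Give the target gradient $g$ and every other record gradient $-h$. Translate the release by $Bh$ and divide by $\sigma$. Writing $Y_n=K_nh/\sigma+Z$, we obtain $Y_n+Mv/\sigma$ under $P$ and $Y_{n-1}$ under $Q$.

**Choosing the size and position.** For a uniform target position, $E[M\mid K_n]=(B-K_n)/n$ and $EM^2\le2q$. Put $f_n=EF(Y_n)$. Taylor's theorem gives, uniformly over the window,
$$\frac\sigma q(E_PF-E_QF)=\frac\sigma q(f_n-f_{n-1})+E\,\partial_vF(Y_n)+o(1).$$
Averaged over the window, the first term on the right telescopes to $O(\sigma/(q\ell))=o(1)$. The average of $E_QF^2$ tends to $EF(Xh+Z)^2$. By (8), some size and position eventually satisfy
$$2\Delta-\operatorname{Var}_QF\ge\Psi(\tau)-2\eta,\qquad\Delta:=\frac\sigma q(E_PF-E_QF). \tag{9}$$
The right side of this inequality is positive, since $R\le1$ implies $\Psi\ge1$.

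**Composition.** Repeat this step $T$ times using a linear loss. Pass to a subsequence on which $\Delta\to\Delta_\infty\in(0,\infty]$ and both variances of $F$ converge.

There are three degenerate cases: $\Delta_\infty=\infty$, the limiting variances differ, or both vanish. In each, Chebyshev's inequality shows that the sample mean or sample variance of $F$ separates the transcripts with vanishing error. Then $\delta\to1$ and the $T$-step Rényi divergence tends to infinity.

Otherwise, both variances tend to some $s^2>0$. By the Lindeberg central limit theorem, the sum of $F-E_QF$ over the $T$ releases, divided by $s\sqrt T$, converges to $\mathcal N(0,1)$ under $Q$ and to $\mathcal N(\gamma\Delta_\infty/s,1)$ under $P$. By (9),
$$\Delta_\infty^2/s^2\ge2\Delta_\infty-s^2\ge\Psi(\tau)-2\eta .$$
Threshold tests now give the lower bound in (b). Additivity, data processing and lower semicontinuity of $D_\alpha$ give the lower bound in (a). Let $\eta\to0$. ∎

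### C.2 Upper Bounds

Choose $X\ge0$ with $EX\le\tau$ and $\operatorname{mmse}(X)\ge R(\tau)-\eta$. At every size, use the masked sampler with $K=\min\{\lfloor wX/\tau\rfloor,B\}$, taking $K=0$ if $\tau=0$. Then $EK\le w$ and $K/\sigma\to X$. All estimates below are uniform in the dimension, the gradients and $n\ge N$.

**One step.** We use an ordered version of the coupling in Lemma A.1 of Birrell et al. (2024). Draw a uniform ordered list of $B$ common records, with gradients $-h_1,\dots,-h_B$, and reveal it. Under $P$, with probability $B/n$, the target $g$ replaces the entry at a uniform position $j$. This produces a uniform ordered list from the larger dataset.

Put
$$\Gamma=\frac1\sigma\sum_{i\le K}h_i,\qquad\Xi=\mathbf 1_{\{j>K\}}(g+h_j).$$
After translation and scaling, the release is $\Gamma+Z$, with an additional shift $\Xi/\sigma$ when the replacement occurs. The likelihood ratio of the enlarged output is therefore
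$$\Lambda=1-\frac Bn+\frac BnE\left[e^{\langle\Xi,Z\rangle/\sigma-\|\Xi\|^2/(2\sigma^2)}\,\middle|\,\text{list},\,\Gamma+Z\right].$$
Since $\|\Xi\|\le2$, for every fixed $m\ge1$ we have
$$\Lambda\ge1-q,\qquad E_Q|\Lambda-1|^m=O((q/\sigma)^m). \tag{10}$$

The exponential equals $1+\langle\Xi,Z\rangle/\sigma$ up to an $L^2$ error $O(\sigma^{-2})$. Let $\bar h=B^{-1}\sum_ih_i$. The average of $\Xi$ over $j$ differs from $g+\bar h$ by at most $2K/B$, and $E(K/B)^2\le w/B\to0$. Consequently,
$$\operatorname{Var}_Q\Lambda\le\frac{q^2}{\sigma^2}\Big(E_{\text{list}}\,J_{g+\bar h}(\Gamma)+o(1)\Big),$$
where $J$ is computed conditionally on the list.

The list is in uniform order, so the variance formula for sampling without replacement gives $E\|\Gamma-K\bar h/\sigma\|^2\le w/\sigma^2\to0$. Hence $E\min\{\|\Gamma-X\bar h\|,1\}\to0$. Lemma C.1(b), followed by Lemma C.1(a), shows that eventually
$$\operatorname{Var}_Q\Lambda\le\frac{q^2}{\sigma^2}(\Psi(\tau)+6\eta). \tag{11}$$
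By (10), both $E_Q\Lambda^\alpha$ and $E_Q\Lambda^{1-\alpha}$ equal $1+\binom\alpha2\operatorname{Var}_Q\Lambda+O((q/\sigma)^3)$. Letting $\eta\to0$ proves (a).

**Adaptive composition.** The enlarged transcript has likelihood ratio $\prod_t\Lambda_t$. Given the past, each factor has mean $1$ under $Q$ and satisfies (10) and (11). Its conditional variance is eventually at most $\beta/T$, where $\beta=\gamma^2(\Psi(\tau)+7\eta)$.

We must bound $E_Qf(\prod_t\Lambda_t)$ for $f(x)=(x-e^{\epsilon_0})_+$ and for $f(x)=(1-e^{\epsilon_0}x)_+$. Put $W(s,x)=Ef(xL_s)$. Then $W\ge f$ and $W_s=\frac12x^2W_{xx}\ge0$.

For either $f$, the function $x^2W_{xx}$ is a constant times a Gaussian density in $\log x$ with variance $s$. Hence $x^3W_{xxx}$ and $W_{ss}$ are bounded for $s\in[\eta,\eta+\beta]$. Using $\Lambda_t\ge1-q$, Taylor's theorem gives, uniformly in $x>0$,
$$E_Q[W(s,x\Lambda_t)\mid\text{past}]\le W(s,x)+\frac\beta TW_s(s,x)+O(T^{-3/2})\le W(s+\beta/T,x)+O(T^{-3/2}).$$
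Start from $f\le W(\eta,\cdot)$ and iterate backward through the $T$ steps. This yields
$$E_Qf\Big(\prod_t\Lambda_t\Big)\le W(\eta+\beta,1)+O(T^{-1/2}).$$
For both choices of $f$, the value $W(\mu^2,1)$ is the Gaussian curve in (b). Letting $\eta\to0$ proves (b). ∎

### C.3 Properties of $\Psi$

The function $R$ is nondecreasing, vanishes at $0$ and is positive elsewhere. Thus $\Psi$ is nonincreasing, $\Psi(0)=4$, and $\Psi(\tau)<4$ for $\tau>0$.

The van Trees inequality states that $\operatorname{mmse}(X)\ge1/(1+I(p))$ when $X$ has an absolutely continuous density $p$ vanishing at the ends of its support (Gill and Levit, 1995). The density $\psi(x/\tau)^2/\tau$ has mean $\tau$ and Fisher information $\kappa/\tau^2$. Hence $\Psi(\tau)\le1/R(\tau)\le1+\kappa/\tau^2$.

Conversely, let $X\ge0$ with $EX\le\tau$. Apply (7) in one dimension with $F(y)=U(y/\tau)/\tau$, where $U$ is from Lemma A.1(a). Since $2U'-U^2$ is Lipschitz,
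$$1-\operatorname{mmse}(X)=J_1(X)\ge\frac{\kappa-\eta-O(1/\tau)}{\tau^2},$$
uniformly in $X$. Taking $r=1$ in the definition of $\Psi$ gives $\Psi-1\ge1-R$. Therefore $\Psi(\tau)-1\sim\kappa/\tau^2$, and monotonicity gives $\Psi>1$ everywhere. ∎

## Appendix D: Proof of Proposition 4.1: Truncated Poisson Lower Bound

For $n\in\{N-1,N\}$, we have $K_n=(B-\mathrm{Binomial}(n,p_n))_+$. Put $t=(np_n-B)/\sqrt B$. Since $EK_n\ge B-np_n$, we have $t\ge-o(1)$.

Suppose $t$ stayed bounded along a subsequence. Then $p_n\to q$, and the central limit theorem would keep $\Pr(K_n\ge\sqrt B)$ away from zero. This contradicts $EK_n=o(\sqrt B)$. Hence $t\to\infty$, and Chebyshev's inequality gives $\Pr(K_n=0)\to1$.

Give the target gradient $1$ and every other record gradient $-1$. After translation by $B$, the release is $K_n+2M+\sigma\zeta$. On the larger dataset, $M$ is Bernoulli with mean $(B-EK_N)/N\to q$. The two laws converge weakly to
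$$(1-q)\mathcal N(0,\sigma^2)+q\,\mathcal N(2,\sigma^2)\qquad\text{and}\qquad\mathcal N(0,\sigma^2).$$
Their Rényi divergence is $\epsilon_P(4/\sigma^2)$, and lower semicontinuity completes the proof. ∎
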